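# How Much Bigger Is Safer? A Tight Capacity Law for In-Context Learning under Prompt Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context learner can be attacked through its demonstrations. We determine how much capacity it needs to resist. The task is Gaussian linear regression in dimension $d$, and an attacker who knows the model replaces a fraction $\rho$ of the $N$ demonstrations. The learner is any deterministic model that passes at most $md$ bits between neighboring positions, where $1\le m\le d$. This covers linear attention, state-space models and softmax attention with a bounded cache, at every depth and with arbitrary weights. Up to logarithmic factors in risk and capacity, and below the noise level $\sigma^2$, the least excess risk that can be guaranteed with probability $1-e^{-d}$ is

$$\sigma^2\left(\frac dN+\rho\sqrt{\frac dm}\sqrt{\frac dN}+\rho^2\sqrt{\frac dm}\right).$$

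The first and last terms are also unavoidable in expectation. The tolerable fraction of poison therefore grows as $\sqrt m$ for short prompts and saturates at order $(m/d)^{1/4}$ for long ones. Learning from clean prompts takes $\widetilde O(d)$ bits of state. Tolerating any fixed fraction of poison takes $\Omega(d^2)$ bits, however long the prompt is.

## 1 Introduction

In in-context learning (ICL), a model takes its training data from the prompt, so anyone who supplies part of the prompt can corrupt that data. One altered demonstration can control the output of a one-layer linear Transformer (Anwar et al., 2024). Zhang, Zhang and Liu (2026) proposed that robustness comes from capacity. They put forward two scaling laws: a safe radius proportional to the square root of the head dimension, and a need for extra examples that is quadratic in the attack strength. They also conjectured that capacity adds across layers. Their analysis treats shifts of the task distribution for a ridge predictor. That predictor does not depend on the head dimension, which enters through an assumed Lipschitz bound. This leaves open whether the best small model must be less safe than the best large one.

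**This work.** We answer the question for attacks on the demonstrations. We measure capacity by the number $m$ of state bits per input coordinate, summed over layers. For linear attention of width $\Theta(d)$ and fixed precision, $m$ is proportional to the sum of the layers' head dimensions. We prove upper and lower bounds on the excess risk, in units of $\sigma^2$, that match up to logarithms at

$$\Psi=\frac dN+\rho\sqrt{\frac dm}\sqrt{\frac dN}+\rho^2\sqrt{\frac dm}.\tag{1}$$

At a fixed small risk tolerance and confidence $1-e^{-d}$, three laws follow.

- **Safety needs quadratically more state than accuracy.** Clean learning needs $\widetilde O(d)$ bits. Any constant $\rho>0$ forces $\Omega(d^2)$ bits, even for constant success probability and arbitrarily long prompts.
- **The square-root law holds, then saturates.** The safe radius is $\rho_{\max}=\widetilde\Theta\big(\min\{\sqrt{mN}/d,\ (m/d)^{1/4}\}\big)$.
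- **The sample tax is quadratic, then infinite.** The required prompt length is $\widetilde\Theta(d+\rho^2d^2/m)$ until $\rho$ reaches order $(m/d)^{1/4}$. Beyond that point, no length suffices.

The lower bounds hold for all weights and all token-wise nonlinearities, so no training method avoids them. They also separate two standard contamination models in robust statistics (Section 3.4). Appendix A contains the full proofs, and Appendix B discusses related work.

## 2 Problem Formulation: ICL with a Poisoned Prompt

Throughout, $c$ and $C$ denote positive universal constants, and $d$ exceeds a universal constant.

### 2.1 Standard In-Context Regression Setup

As in Garg et al. (2022), a task is a vector $\beta\in\mathbb R^d$. An example $(x,y)\sim p_\beta$ has $x\sim\mathcal N(0,I_d)$ and $y=x^\top\beta+\sigma g$, with $g\sim\mathcal N(0,1)$ independent of $x$. A clean prompt is $D\sim p_\beta^{\otimes N}$. A learner turns a prompt $D$ into a predictor $f_D:\mathbb R^d\to\mathbb R$.

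### 2.2 Adversarial Edits and Worst-Case Risk

Let $d_H(D,D')$ count the positions at which two prompts differ. The *poisoned excess risk* is

$$\mathcal R_\rho=\sup_{D':\,d_H(D,D')\le\rho N}\ \mathbb E_x\big(f_{D'}(x)-x^\top\beta\big)^2 .$$

It is a universally measurable function of the random clean prompt $D$. This is the strong contamination model. The attacker knows the learner, the task and $D$, but does not know or alter the query $x$.

### 2.3 Bounded-State Models and Assumptions

**Definition 2.1 (Capacity).** A learner performs a fixed sequence of *scans*. Scan $j$ visits the positions from left to right or from right to left, carrying a register of $S_j$ bits. At position $i$, the register is replaced by an arbitrary Borel function of $i$, $j$, the example at position $i$, and all register contents that have reached that position so far. The predictor is an arbitrary function of the contents with which the left-to-right scans leave position $N$.

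The *state size* is $S=\sum_jS_j$, and the *capacity* is $S/d$. All maps may depend on the problem parameters.

Computation and storage within a token are free. The definition includes the following models at $p$ bits per state entry, provided the demonstrations do not attend to the query.

- A causal linear-attention layer (Katharopoulos et al., 2020) or a state-space layer is one scan.
- A non-causal linear-attention layer is two scans, one to sum and one to broadcast.
- A causal softmax layer whose cache holds $K$ tokens of width $O(d)$ is one scan of $O(pKd)$ bits.
- A deterministic streaming algorithm with $L$ passes and $M$ bits has state size at most $2LM$.

A linear-attention layer with $H$ heads of dimension $h$ carries $pHh^2$ bits. If $Hh=\Theta(d)$ in every layer, the stack has capacity $\Theta(p\sum_jh_j)$.

## 3 Theoretical Analysis: Matching Bounds for Bounded-State Learners

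We first state the lemmas behind the attack, then the main theorem and its consequences.

### 3.1 Preliminaries and Lemmas

In this subsection $\sigma=1$. Write $D_2(P\|Q)=\log\int(dP/dQ)^2\,dQ$. A *window* is a sequence of $n$ examples.

**Lemma 3.1 (Sparse Cancellation).** Let $a\in\mathbb R^n$ and $1\le k\le n$. There is a random vector $a'$ that differs from $a$ in at most $k$ coordinates and satisfies

$$\mathbb Ea'=0,\qquad \mathbb E\,a'a'^\top\preceq\frac{2\|a\|^2}{k}I,\qquad \mathbb P\Big(\|a'\|^2>\frac{5n\|a\|^2}{k}\Big)\le\frac8n.$$

The next lemma is the main construction. It edits about $k$ examples of a window $W^*$ so that an event about the edited window $W$ says very little about the task.

**Lemma 3.2 (Disguised Windows).** Let $1\le k\le n$ be integers with $kd\le n^2$, and put $s^2=10^{-4}kd/n^2$. There is a joint law of a parameter $v\sim\nu$, a task $\beta(v)$, windows $W^*$ and $W$, and side information $Z$ independent of $v$, with these properties.

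1. We have $d_H(W,W^*)\le H$, where $H$ is a function of $Z$ and $\mathbb EH\le Ck$.
2. The direction of $\beta(v)$ is uniform. On a set of *typical* $v$ of probability at least $0.99$,
$$s/2\le\|\beta(v)\|\le2s,\qquad D_2\big(\operatorname{Law}(W^*\mid v)\,\|\,p_{\beta(v)}^{\otimes n}\big)\le C(d+k^2)/n.$$
3. For every Borel set $A$ with $\mathbb P(W\in A)>0$,
$$\mathbb E\Big[\mathrm{KL}\big(\nu\,\|\operatorname{Law}(v\mid Z,W\in A)\big)\ \Big|\ W\in A\Big]\le\frac Cn\log\frac1{\mathbb P(W\in A)}.$$

*Proof sketch.* A clean window reveals the task mainly through one linear combination of its inputs. Lemma 3.1 replaces its coefficients by a centered random vector spread over all $n$ examples. This can be done without changing the joint law of the task and the unedited examples. Conditioning on $A$ moves the inputs by an amount bounded by a transport inequality, and a random combination sees only a $1/n$ share of the squared displacement.

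**Lemma 3.3 (Attack on a Whole Prompt).** There is a universal $C_1\ge1$ with the following property. Suppose $S\ge d$, $1\le k\le n\le N$, $k^2\le S$ and $kd\le n^2$. For every learner of state size at most $S$, there is a task with $\|\beta\|\le1$ such that, with probability at least $\exp(-C_1NS/n^2-C_1)$, replacing at most $C_1kN/n$ examples forces excess risk at least $ckd/n^2$.

*Proof sketch.* The prior is the first argument of the divergence in property 3. The bounds for different windows can therefore be added along a run that is independent of the task, however adaptive the learner is.

### 3.2 Main Theorem: The Optimal Risk under Poisoning

**Preview.** The first term of (1) is ordinary estimation error. The second arises because the learner divides its state between reading many coordinates and checking them jointly for outliers. The third remains when all of the state is spent on checking.

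**Theorem 3.4 (Capacity Law).** Let $m\in\{1,\dots,d\}$, $N\ge1$ and $\rho\in[0,1]$, and define $\Psi$ by (1).

**(a)** For every learner of capacity at most $m$, some task with $\|\beta\|\le\sigma$ satisfies
$$\mathbb P\big(\mathcal R_\rho\ge c\sigma^2\min\{\Psi,1\}\big)>e^{-d}.$$

**(b)** For every learner of capacity at most $m$, some task with $\|\beta\|\le\sigma$ satisfies
$$\mathbb P\Big(\mathcal R_\rho\ge c\sigma^2\min\big\{d/N+\rho^2\sqrt{d/m},\ 1\big\}\Big)\ge\tfrac12 .$$

**(c)** Let $B\ge1$ and $\Lambda=C\log^C(NdB)$, and suppose $\Lambda\Psi\le1$. There is a one-scan learner of capacity at most $\Lambda m$ such that, for every $\|\beta\|\le B\sigma$,
$$\mathbb P\big(\mathcal R_\rho\le\Lambda\sigma^2\Psi\big)\ge1-e^{-d},\qquad \mathbb E\mathcal R_\rho\le\Lambda\sigma^2\Psi .$$

*Proof sketch.* Apply Lemma 3.3 with $S=md$, $n\asymp\sqrt S/\eta$ and $k\asymp\rho n$. The choice $\eta=\sqrt{d/N}$ gives the middle term. The choice $\eta=\rho$ gives the last term, and concentration of measure raises the success probability of that attack to a constant.

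For (c), the learner robustly estimates low-dimensional projections of the task, using different projections in different parts of the prompt. The projections form an error-correcting code, so the attacker cannot win by spoiling a minority of them. Appendices A.4 and A.5 give the complete argument. $\square$

### 3.3 Corollaries: Trade-offs among Poison, Capacity and Prompt Length

Fix a tolerance $0<\tau<c$, with $c$ as in the theorem. Call a learner *safe* if $\mathcal R_\rho\le\tau\sigma^2$ with probability at least $1-e^{-d}$ for all $\|\beta\|\le\sigma$.

By (a), safety requires $\Psi\le\tau/c$. By (c), applied with $B=1$ and $\lfloor m/\Lambda\rfloor$ in place of $m$, safety is achievable at capacity $m\in[\Lambda,d]$ once $\Psi\le\tau/(2\Lambda^{3/2})$. Solving these inequalities gives the next two corollaries, in which $m\in[\Lambda,d]$ and $\widetilde\Theta$ hides powers of $\log(Nd)$.

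**Corollary 3.5 (Safe Radius).** If $N\ge6\Lambda^{3/2}d/\tau$, the largest $\rho$ for which a safe learner of capacity $m$ exists is
$$\rho_{\max}=\widetilde\Theta\Big(\min\Big\{\frac{\tau\sqrt{mN}}{d},\ \sqrt\tau\Big(\frac md\Big)^{1/4}\Big\}\Big).$$

*Interpretation.* The radius is proportional to $\sqrt m$ for prompts shorter than about $(d/\tau)\sqrt{d/m}$, and to $m^{1/4}$ for longer ones. This limit depends on the layers only through the sum of their capacities.

**Corollary 3.6 (Sample Tax).** If $\rho\le\sqrt\tau(m/d)^{1/4}/\operatorname{polylog}(d/\tau)$, the shortest prompt that permits safety has length
$$N_\rho=\widetilde\Theta\Big(\frac d\tau+\frac{\rho^2d^2}{\tau^2m}\Big).$$
If $\rho\ge C\sqrt\tau(m/d)^{1/4}$, no prompt length permits safety.

*Interpretation.* Examples can substitute for capacity, but only up to a threshold set by capacity alone.

**Corollary 3.7 (Accuracy versus Safety).** When $\rho=0$ and $N\ge\Lambda d$, a state of $\Lambda d$ bits gives expected excess risk at most $\Lambda\sigma^2d/N$ on every task with $\|\beta\|\le B\sigma$. For any fixed $\rho>0$, achieving $\mathcal R_\rho\le\tau\sigma^2$ with probability above $1/2$ on all $\|\beta\|\le\sigma$ requires $\Omega(d^2)$ bits, uniformly in $N$.

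*Proof.* Apply (c) with $m=1$ for the first claim, and (b) for the second. $\square$

*Interpretation.* The first claim holds for every task distribution on the ball. For the best learner, shifting the task distribution within that ball costs only logarithmic capacity, whereas poisoning costs a factor of order $d$.

### 3.4 Comparison with Oblivious Contamination

An *oblivious* attacker changes the data distribution by $\rho$ in total variation, and the examples are then drawn independently. Against this attacker, Diakonikolas et al. (2022) achieve dimension-free regression error in one pass with $\widetilde O(d)$ memory. Blanc and Valiant (2024) show that secret random subsampling makes adaptive and oblivious attackers essentially equivalent.

Theorem 3.4(b) shows that the secrecy is essential when memory is limited. Against an attacker who can reproduce the learner's computation, dimension-free error requires passes times memory to be $\Omega(d^2)$.

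The closest memory lower bounds we know are those of Pensia et al. (2026). They treat one-pass testing problems with independent samples, including robust mean estimation, and their bounds decay polynomially in $N$. Ours concerns a stronger attacker, does not decay in $N$, allows many passes, and is matched by an upper bound.

## 4 Discussion

### 4.1 What Transfers to Deployed Models and What Does Not

The lower bounds apply to any finite-precision network that fits Definition 2.1 and is run on these prompts. They say nothing new about a softmax model whose cache exceeds $d^2$ bits. They also exclude learners that use secret randomness while reading the prompt, or that show the demonstrations a query unknown to the attacker. The attack edits inputs, so it gives no bound for label flipping alone.

The learner in (c) maintains gated sums of outer products, as linear-attention heads do. Its gates and readout are unrestricted, however. We do not claim that pretraining finds it, or that either the learner or the attack is computationally efficient.

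### 4.2 Limitations and Future Work

The middle term of $\Psi$ is proved necessary at confidence $1-e^{-d}$. Whether it is necessary in expectation remains open. Parts (b) and (c) determine the optimal expected risk whenever that term does not dominate, in particular when $N\ge d/\rho^2$.

A slightly stronger attacker attains the full lower bound with probability $1/2$. The event in (a) has Gaussian measure above $e^{-d}$ in the coordinates $(x_i,g_i)$. By Gaussian isoperimetry, at least half of all prompts lie within total Euclidean distance $\sqrt{2d}$ of it. The extra perturbation needed is thus about as long as one input vector.

## 5 Conclusion

For in-context regression with bounded state, formula (1) determines the best high-confidence guarantee against poisoned demonstrations, up to logarithms. The square-root radius and quadratic sample tax proposed by Zhang, Zhang and Liu hold for this attack as two-sided laws. Both end at a poisoning level of order $(m/d)^{1/4}$, beyond which only more capacity helps.

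## Appendix A: Proofs and Technical Details

By rescaling, $\sigma=1$. We use four standard facts.

**(F1) Transport.** Let $\Gamma_2$ be a standard Gaussian matrix, and let $\Gamma_1$ have the same law conditioned on a set of probability $p>0$. They can be coupled so that $\mathbb E\|\Gamma_1-\Gamma_2\|_F^2\le2\log(1/p)$ (Talagrand, 1996). For Haar measure on $SO(d)$, the same holds with $8/(d-2)$ in place of $2$. This follows from Otto and Villani (2000), since the Ricci curvature is $(d-2)/4$ (see Meckes, 2019).

**(F2) Smoothing.** If $\xi\sim\mathcal N(0,tI)$ with $t\ge1/2$ is independent of $(U_1,U_2)$, then
$$\mathrm{KL}\big(\operatorname{Law}(U_2+\xi)\,\|\operatorname{Law}(U_1+\xi)\big)\le\mathbb E\|U_1-U_2\|^2.$$
This is joint convexity of KL together with the formula for two Gaussians.

**(F3) Singular values.** For $a\le b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).

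**(F4) Blowing up.** Suppose a set has probability $p>0$ under a product measure on $N$ coordinates. Its Hamming neighborhood of radius $\sqrt{(N/2)\log(1/p)}+t$ has probability at least $1-e^{-2t^2/N}$ (McDiarmid, 1989).

### A.1 Proof of Lemma 3.1

Assume $a\ne0$, and put $q_i=a_i^2/(2\|a\|^2)+1/(2n)$. Let $V=a-(a_i/q_i)e_i$, where $i$ is drawn from $q$. Then $\mathbb EV=0$ and
$$\operatorname{Cov}V\preceq\operatorname{diag}(a_i^2/q_i)\preceq2\|a\|^2I.$$
By the AM–GM inequality, $|a_i|/q_i\le\sqrt n\|a\|$, so $\|V\|^2\le4n\|a\|^2$.

Let $a'$ be the average of $k$ independent copies of $V$. The claims about changed coordinates, mean and covariance follow at once.

In the expansion of $\|a'\|^2$, the diagonal terms sum to at most $4n\|a\|^2/k$. The sum of the off-diagonal terms has second moment at most $2\operatorname{tr}[(\operatorname{Cov}V)^2]/k^2\le8n\|a\|^4/k^2$. By Chebyshev's inequality, it exceeds $n\|a\|^2/k$ with probability at most $8/n$. $\square$

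### A.2 Proof of Lemma 3.2

Put $\kappa=s/\sqrt d$, so that $\kappa^2=10^{-4}k/n^2$. Note that $s\le0.01$.

We use two constructions with a common form. Each has a template $Y$, auxiliary randomness $\omega$, and a matrix $\Gamma$ independent of $(Y,\omega)$. The window $W$ is a function of $(Y,\Gamma)$. The side information $Z$ is a function of $(\omega,r)$, where $r$ is a further variable used only in the second construction.

Fix $A$, and put $p(Y)=\mathbb P(W\in A\mid Y)$. Given $Y$, conditioning on $W\in A$ restricts $\Gamma$ to a set of probability $p(Y)$ and leaves the law of $\omega$ unchanged. We will show that

$$\mathbb E\Big[\mathrm{KL}\big(\nu\,\|\operatorname{Law}(v\mid Y,\omega,r,W\in A)\big)\ \Big|\ Y,\,W\in A\Big]\le\frac Cn\log\frac1{p(Y)}.\tag{2}$$

This implies property 3. Convexity of KL in its second argument lets us reduce the conditioning from $(Y,\omega,r)$ to $Z$. Concavity of $p\log(1/p)$ then gives
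$$\mathbb E\Big[\log\frac1{p(Y)}\ \Big|\ W\in A\Big]=\frac{\mathbb E[p(Y)\log(1/p(Y))]}{\mathbb Ep(Y)}\le\log\frac1{\mathbb P(W\in A)}.$$

#### Long windows: $n>d/100$

**Step 1: A nearby model.** Let $q_\beta$ be the law in which $y\sim\mathcal N(0,1)$ and $x\mid y\sim\mathcal N(y\beta,I)$. Put $\delta=\|\beta\|$. The laws $q_\beta$ and $p_\beta$ differ only on the pair $(x^\top\beta/\delta,\,y)$. There they are centered Gaussians with respective precision matrices
$$\begin{pmatrix}1&-\delta\\-\delta&1+\delta^2\end{pmatrix},\qquad\begin{pmatrix}1+\delta^2&-\delta\\-\delta&1\end{pmatrix}.$$
Both determinants equal one. A Gaussian integral gives $D_2(q_\beta\|p_\beta)=-\frac12\log(1-2\delta^4)\le2\delta^4$ for $\delta\le1/2$.

**Step 2: Construction.** Let $Y=y\sim\mathcal N(0,I_n)$, $a=\kappa y$ and $\Sigma=I+aa^\top$. Let $\Gamma$ be an $n\times d$ standard Gaussian matrix. The window $W$ has labels $y$, and its inputs are the rows of $X=\Sigma^{1/2}\Gamma$.

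Draw $a'$ by Lemma 3.1. Declare *success* if $\|y\|^2\le2n$ and $\|a'\|^2\le1/2$. The first condition implies $5n\|a\|^2/k\le10^{-3}$, so failure has probability at most $10/n$. Let $\omega$ consist of $a'$ and the success indicator.

Put $w=\Sigma^{-1/2}a'$ on success and $w=0$ on failure. With an independent $\xi\sim\mathcal N(0,I_d)$, define
$$v=\Gamma^\top w+\sqrt{1-\|w\|^2}\,\xi,\qquad\beta(v)=\kappa v.$$
Then $v$ has law $\nu=\mathcal N(0,I_d)$ and is independent of $(Y,\omega)$.

**Step 3: Properties 1 and 2.** Condition on a successful $(Y,\omega)$. The pairs consisting of column $j$ of $X$ and $v_j$ are Gaussian and independent over $j$. Each column has covariance $I+aa^\top$, and its covariance with $v_j$ is $a'$. Hence, given $v$, the rows with $a_i'=a_i$ are independent with laws $\mathcal N(a_iv,I)$.

Form $W^*$ by redrawing every other row from $\mathcal N(a_iv,I)$. On failure, redraw all rows. Then $\operatorname{Law}(W^*\mid v)=q_{\beta(v)}^{\otimes n}$. Let $Z=H$ equal $k$ on success and $n$ on failure. This gives property 1.

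Call $v$ typical if $\sqrt d/2\le\|v\|\le2\sqrt d$. By Step 1, the divergence in property 2 is at most $32ns^4$. This is at most $Ck^2/n$ because $d<100n$.

**Step 4: Inequality (2).** Lemma 3.1 and the definition of success give $\mathbb E[ww^\top\mid Y]\preceq I/n$. Fix $Y$ and take the coupling $(\Gamma_1,\Gamma_2)$ from (F1). It does not depend on $\omega$. Replacing $\Gamma_1$ by $\Gamma_2$ in the definition of $v$ restores the law $\nu$. By (F2), the left side of (2) is at most
$$\mathbb E\|(\Gamma_1-\Gamma_2)^\top w\|^2\le\frac1n\,\mathbb E\|\Gamma_1-\Gamma_2\|_F^2\le\frac2n\log\frac1{p(Y)}.$$

#### Short windows: $n\le d/100$

**Step 1: The template.** Let $X\in\mathbb R^{n\times d}$, $\theta_0\in\mathbb R^d$ and $g\in\mathbb R^n$ be independent and standard Gaussian. Put $y=\kappa X\theta_0+g$ and $Y=(X,y)$. Then
$$\theta_0\mid Y\sim\mathcal N(b,\Sigma),\qquad\Sigma=(I+\kappa^2X^\top X)^{-1},\qquad b=\kappa\Sigma X^\top y.$$

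Let $a=Xb$. Call $Y$ *regular* if the singular values of $X$ lie in $[\sqrt d/2,2\sqrt d]$ and $\|a\|^2\le32s^2dn$.

Given $X$, the vector $b$ is centered Gaussian with covariance $I-\Sigma\preceq\kappa^2X^\top X$. When the singular values are in the stated range, $\operatorname{Cov}(a\mid X)\preceq16s^2dI$. By (F3) and Chebyshev's inequality, $Y$ is regular except with probability $C/n$.

For regular $Y$ we have $\Sigma\succeq I/2$. We may therefore write $\theta_0=u+\xi$, where $u\mid Y\sim\mathcal N(b,\Sigma-I/2)$ and $\xi\sim\mathcal N(0,I/2)$ is independent of $(Y,u)$.

**Step 2: Moving the task.** Given a regular $Y$, draw $a'$ by Lemma 3.1, independently of $(u,\xi)$. Let $X^+$ be the pseudoinverse, let $P=X^+X$, and put
$$u_\parallel=P(u-b)+X^+a'.$$
Declare *success* if $Y$ is regular and $\|u_\parallel\|^2\le\|u\|^2\le2d$.

For regular $Y$, the following hold except with probability $C/n$:
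$$\|P(u-b)\|^2\le n,\qquad d/4\le\|(I-P)u\|^2\le d,\qquad\|a'\|^2\le5n\|a\|^2/k\le0.016\,d^2.$$
The first two follow from Chebyshev's inequality, since $P(u-b)$ has covariance at most $P/2$ and $(I-P)u\sim\mathcal N(0,(I-P)/2)$. The third is Lemma 3.1.

These bounds give $\|u_\parallel\|\le0.36\sqrt d\le\|u\|$. Also $\|b\|=\|X^+a\|\le\sqrt n$, so $\|u\|^2\le d+4n\le2d$. Thus failure has probability at most $C/n$.

On success, let $u'=u_\parallel+u_\perp$, where $u_\perp$ has a uniformly random direction in $\ker X$ and its length makes $\|u'\|=\|u\|$. Let $\omega$ consist of the success indicator and, on success, $(u,a',u')$.

Cross terms with $u_\perp$ vanish by symmetry. Given $Y$, the vectors $u-b$ and $a'$ are centered and independent. Therefore, for regular $Y$,

$$\mathbb E[\mathbf 1_{\rm success}\,u'u'^\top\mid Y]\preceq\Big(\frac12+\frac4d\cdot\frac{2\|a\|^2}k+\frac{2d}{d-n}\Big)I\preceq\frac dn\,I.\tag{3}$$

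For other $Y$, the left side is zero.

**Step 3: The two windows.** On success, $Xu'-Xu=a'-a$. So $u$ and $u'$ have equal norms and equal inner products with every row $x_i$ for which $a_i'=a_i$. Since $n+1<d$, some $R\in SO(d)$ fixes those rows and sends $u$ to $u'$. Choose it measurably from $(Y,\omega)$. On failure, let $R$ be a fresh Haar rotation.

Let $\Gamma$ be a Haar rotation independent of everything so far. Define
$$W=(\Gamma x_i,y_i)_{i\le n},\qquad W^\circ=(\Gamma Rx_i,y_i)_{i\le n},\qquad\theta=\Gamma R\theta_0,$$
and put $r=\|\theta\|$, $v=\theta/r$ and $\beta(v)=sv$.

The rotation $\Gamma R$ is Haar and independent of $(Y,\theta_0,\omega)$. Hence $\theta$ is standard Gaussian and $\operatorname{Law}(W^\circ\mid\theta)=p_{\kappa\theta}^{\otimes n}$. Moreover, $v$ has the uniform law $\nu$ on the sphere and is independent of $(\omega,r)$.

Set $W^*=W^\circ$ if $r\le2\sqrt d$. Otherwise draw $W^*$ from $p_{sv}^{\otimes n}$. Let $Z=H$ equal $k$ if there is success and $r\le2\sqrt d$, and $n$ otherwise. Property 1 follows.

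For $\|\beta'-\beta\|\le1/2$, a Gaussian integral gives
$$D_2(p_{\beta'}\|p_\beta)=-\tfrac12\log(1-2\|\beta'-\beta\|^2)\le2\|\beta'-\beta\|^2.$$
By convexity, for every $v$,
$$\exp D_2\big(\operatorname{Law}(W^*\mid v)\,\|\,p_{sv}^{\otimes n}\big)\le\mathbb E\exp\big(2n\kappa^2(r-\sqrt d)^2\big)\le C.$$
The last step uses $n\kappa^2\le10^{-4}$ and (F3) with $a=1$. Since $d/n\ge1$, property 2 follows.

**Step 4: Inequality (2).** On failure, the fresh rotation $R$ makes $v$ uniform given $(Y,\omega,r,\Gamma)$, so the divergence is zero.

On success, take the coupling $(\Gamma_1,\Gamma_2)$ from (F1), which depends only on $Y$. Given $(Y,\omega)$ and $W\in A$, the vector $\theta$ has the law of $\Gamma_1u'+\xi$, because $\xi$ is independent and rotation invariant.

The vector $\Gamma_2u'+\xi$ has the same distribution of lengths, and its direction is uniform and independent of its length. The chain rule and (F2) give
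$$\mathbb E_r\,\mathrm{KL}\big(\nu\,\|\operatorname{Law}(v\mid Y,\omega,r,W\in A)\big)\le\mathbb E\|(\Gamma_1-\Gamma_2)u'\|^2.$$
Averaging over $\omega$ and using (3) bounds the left side of (2) by
$$\frac dn\cdot\frac8{d-2}\log\frac1{p(Y)}.\qquad\square$$

### A.3 Proof of Lemma 3.3

**Step 1: Transcripts define product sets.** Take $T=\lceil N/n\rceil\le2N/n$ windows, and let the learner read their first $N$ examples. Let $\Pi$ list all register contents that cross a boundary between windows or leave position $N$ to the right. It takes at most $2^{ST}$ values and determines the predictor $f_\Pi$.

For a value $\pi$, let $A_t(\pi)$ be the set of $t$-th windows that emit the contents prescribed by $\pi$ when they receive the contents prescribed by $\pi$. Induction along the computation shows that $\Pi=\pi$ exactly when $W_t\in A_t(\pi)$ for every $t$.

**Step 2: Comparison with a task-independent run.** Let $\mathbb P_v$ be the law of $T$ independent copies of $(Z,W,W^*)$ from Lemma 3.2, all conditioned on the same $v$. Let $\mathbb P_0$ be the law of $T$ independent unconditioned copies. In both cases, run the learner on $(W_t)$.

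The sequence $(Z_t)$ has the same law under $\mathbb P_0$ and $\mathbb P_v$. By Step 1, the divergence between the two laws of $((Z_t),\Pi)$, with $\mathbb P_0$ as first argument, is
$$K(v)=\mathbb E_0\sum_{t=1}^T\log\frac{\mathbb P(W\in A_t(\Pi)\mid Z=Z_t)}{\mathbb P(W\in A_t(\Pi)\mid Z=Z_t,\,v)}.$$
Here the inner probabilities refer to a single copy, with the set $A_t(\Pi)$ held fixed.

Since $Z$ is independent of $v$, Bayes' rule shows that the $\nu$-average of the $t$-th logarithm is $\mathrm{KL}\big(\nu\,\|\operatorname{Law}(v\mid Z=Z_t,W\in A_t(\Pi))\big)$. Under $\mathbb P_0$ and given $\Pi=\pi$, copy $t$ is conditioned only on $W_t\in A_t(\pi)$. Property 3 therefore yields
$$\int K\,d\nu\le\frac Cn\,\mathbb E_0\sum_t\log\frac1{\mathbb P(W\in A_t(\Pi))}\le\frac{CST}n,$$
because the expectation in the middle is the entropy of $\Pi$ under $\mathbb P_0$.

**Step 3: Choosing the task.** Let $b_\pi=\mathbb E_x[f_\pi(x)x]$. If $f_\pi$ is not square integrable, its risk is infinite and we set $b_\pi=0$. In either case, the excess risk is at least $\|b_\pi-\beta\|^2$.

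Let $G_v$ be the event that
$$\sum_tH_t\le100\,T\,\mathbb EH\qquad\text{and}\qquad\|b_\Pi-\beta(v)\|^2\ge\|\beta(v)\|^2/2.$$
The second condition can fail only if the squared cosine between $b_\Pi$ and $\beta(v)$ exceeds $1/2$. Its mean over $v$ is $1/d$. Markov's inequality gives $\int\mathbb P_0(G_v^c)\,d\nu\le0.01+2/d$.

Applying Markov's inequality again, we find a typical $v$ with $\mathbb P_0(G_v)\ge1/2$ and $K(v)\le CST/n$. Data processing gives $K(v)\ge\mathbb P_0(G_v)\log(1/\mathbb P_v(G_v))-\log2$. Hence
$$\mathbb P_v(G_v)\ge\exp(-CST/n-C).$$

**Step 4: Returning to clean data.** Put $\beta=\beta(v)$. Let $E$ be the set of sequences of $Tn$ examples in which at most $100\,T\,\mathbb EH\le CkN/n$ replacements can force excess risk at least $s^2/8$. Membership in $E$ depends only on the first $N$ examples.

On $G_v$, the sequence $(W_t^*)$ lies in $E$, as $(W_t)$ witnesses. By Cauchy–Schwarz and property 2,
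$$\mathbb P_v(G_v)^2\le p_\beta^{\otimes Tn}(E)\,\exp\big(CT(d+k^2)/n\big).$$
Since $d+k^2\le2S$ and $T\le2N/n$, the lemma follows. $\square$

### A.4 Complete Proof of Theorem 3.4(a) and (b)

**Step 1: The clean bound.** Every learner has excess risk at least $c\min\{d/N,1\}$ with probability at least $1/2$ on some task with $\|\beta\|\le1$. To see this, take $2^d$ points separated by $\delta/2$ in a ball of radius $\delta$, where $\delta^2=\min\{d/N,1\}/20$. The pairwise divergences between prompt laws are at most $2N\delta^2\le d/10$. Apply Fano's inequality to the linear part of the predictor.

**Step 2: Choosing the windows.** Put $S=md$ and $K=16C_1$. Let $0<\rho\le\eta\le1$ and $\Delta=\rho\eta\sqrt{d/m}$. Suppose that
$$2Kd/N\le\Delta\le1,\qquad\rho\sqrt S/\eta\ge1.\tag{4}$$
Take $n=\lceil K\sqrt S/\eta\rceil$ and $k=\lfloor\rho\sqrt S/\eta\rfloor$. Then $1\le k\le\sqrt S$, and
$$\frac kn\le\frac\rho K,\qquad n\le\frac{2K\rho d}\Delta\le N,\qquad\frac\Delta{8K^2}\le\frac{kd}{n^2}\le1.$$
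Also $NS/n^2\le\eta^2N/K^2$, and $\eta^2N\ge\rho\eta N=\Delta N\sqrt S/d\ge2K$. Lemma 3.3 now gives a task with
$$\mathbb P\big(\mathcal R_{\rho/2}\ge c\Delta\big)\ge e^{-\eta^2N/8}.\tag{5}$$

**Step 3: Part (b).** Since $\mathcal R_\rho$ is nondecreasing in $\rho$, we may assume $\Delta:=\rho^2\sqrt{d/m}\le1$. If $\Delta<2Kd/N$, Step 1 suffices. Otherwise (4) holds with $\eta=\rho$.

Apply (F4) to the event in (5), with $t=\rho N/4$. With probability at least $1-e^{-\rho^2N/8}\ge1/2$, the clean prompt is within Hamming distance $\rho N/2$ of that event. Then $\mathcal R_\rho\ge c\Delta$.

**Step 4: Part (a).** If $N\le d$ or $\rho\ge\sqrt{d/N}$, part (b) implies the claim. Otherwise take $\eta=\sqrt{d/N}$. Then $\Delta$ is the middle term of $\Psi$, and $\Psi\le d/N+2\Delta$.

We may again decrease $\rho$ so that $\Delta\le1$. If $\Delta<2Kd/N$, Step 1 suffices. Otherwise $\rho\sqrt S/\eta=\Delta SN/d^2\ge1$, so (4) holds. Inequality (5) gives probability at least $e^{-d/8}$. $\square$

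### A.5 Complete Proof of Theorem 3.4(c)

Let $\ell=\log(NdB)$. Here $\lesssim$ hides a factor $C\ell^C$, and $\Lambda$ is chosen last to dominate all such factors. The symbols $k,n,T,r$ are defined afresh.

**Step 1: Parameters.** Set
$$k=\big\lfloor\operatorname{median}\{m,\ \rho\sqrt{mN},\ \sqrt{md}\}\big\rfloor,\qquad q=\lfloor md/k^2\rfloor,\qquad T=\lceil C_2d\ell/(qk)\rceil,$$
where $C_2$ is a large constant. Then $\sqrt d/2\le md/(2k)\le qk\le d$ and $T\lesssim k/m$. The number $G=Tq$ satisfies $d/k\le G\lesssim d/k$.

Divide the prompt into $J=\lceil\log_2B\rceil+1$ *stages*. Divide each stage into $T$ *segments*, and each segment into $F=\lfloor\log_2k\rfloor+1$ *phases* of $n=\lfloor N/(JTF)\rfloor$ examples. Ignore any remaining examples.

Checking the three possible values of the median gives $\rho^2d/k+dk/(mN)\le3\Psi$. Since $\Lambda\Psi\le1$, it follows that
$$n\ge d,\qquad\rho^2d/k+d/n\lesssim\Psi.\tag{6}$$

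**Step 2: A code made of projections.** We claim that there are $G$ matrices $U\in\mathbb R^{k\times d}$, called *blocks*, with $q$ assigned to each segment, such that:

- the $qk$ rows assigned to any one segment are orthonormal;
- for every $z\in\mathbb R^d$, at least $80\%$ of the blocks satisfy $\|Uz\|\ge c\sqrt{k/d}\,\|z\|$.

For each segment, take the first $qk$ rows of an independent Haar rotation. It maps a fixed unit vector $z$ to $g/\|g\|$, with $g$ standard Gaussian. Call a block *small* if its $k$ coordinates of $g$ have squared norm at most $\epsilon k$. This happens independently for each block, with probability at most $(e\epsilon)^{k/2}$.

For a small constant $\epsilon$, the probability that a tenth of a segment's blocks are small is at most $2^q(e\epsilon)^{qk/20}\le e^{-qk}$. Also $\mathbb P(\|g\|^2>4d)\le e^{-d/2}$. The probability that one of these two events occurs in a tenth of the segments is at most
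$$2^T\big(2e^{-qk/2}\big)^{T/10}\le e^{-Tqk/40}\le e^{-C_2d\ell/40}.$$
Otherwise, at least $81\%$ of the blocks satisfy $\|Uz\|\ge\frac12\sqrt{\epsilon k/d}$.

A $\frac14\sqrt{\epsilon/d}$-net of the sphere has $e^{O(d\log d)}$ points, and every block has operator norm one. A union bound over the net proves the claim. Fix such blocks as part of the learner.

**Step 3: The learner.** Stage $j=0,\dots,J-1$ starts with an estimate $w$, initially zero, and the radius $r=\max\{1,B2^{-j}\}$. We will maintain $\|\beta-w\|\le r$. For each example, let $\psi$ be the residual $y-x^\top w$ clipped to $[-Cr\sqrt\ell,\,Cr\sqrt\ell]$.

During a segment, run the following routine for each of its blocks $U$ in parallel. Start with $V_1=\mathbb R^k$. In phase $f$, let $Q_f$ be the projection onto $V_f$, and let $h=\dim V_f$.

1. Keep an example only if $\|Q_fUx\|^2\le2C_3\ell h$, with $C_3$ as in (7) below.
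2. Accumulate
$$M_f=\frac1n\sum_{\rm kept}(Q_fUx)(Q_fUx)^\top,\qquad\mu_f=\frac1n\sum_{\rm kept}\psi\,Q_fUx.$$
3. Let $V_{f+1}$ be spanned by the top $\lfloor h/2\rfloor$ eigenvectors of $M_f$ on $V_f$.

After $F$ phases the subspace is zero. Store $\widehat\mu_U=\sum_f(Q_f-Q_{f+1})\mu_f$, and release the rest of the block's memory.

At the end of the stage, choose a vector $\widehat\delta$ such that $\|U\widehat\delta-\widehat\mu_U\|\le E_*$ for at least $70\%$ of the blocks. Here $E_*=C\ell^Cr(\rho+\sqrt{k/n})$, with constants fixed in Step 6. Replace $w$ by $w+\widehat\delta$. If no such vector exists, or if the result has norm above $3B$, set $w=0$. The final predictor is $x\mapsto x^\top w$.

All stored numbers are bounded by a polynomial in $NdB$. Round every increment and every stored vector to multiples of $(NdB)^{-C}$, and define the subspaces from the stored matrices. Rounding then changes each matrix or vector by at most $1/N$ in norm, and $w$ takes at most $e^{Cd\ell}$ values. The state holds $O(qFk^2+Gk+d)\lesssim md$ numbers of $O(\ell)$ bits each, as required.

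**Step 4: Two events about the clean prompt.** Fix a stage. Call a block *stable* if, in each of its phases, the original vectors $z_i=Ux_i$ satisfy

$$\Big\|\frac1n\sum_iz_iz_i^\top-I\Big\|\le C\ell\sqrt{\frac kn},\qquad\Big\|\sum_{i\in E}z_iz_i^\top\Big\|\le C_3\ell\,(|E|+k)\ \text{ for every subset }E.\tag{7}$$

By (F3) and a union bound over phases and subsets, a block is unstable with probability at most $e^{-20k\ell}$. These events are independent across blocks, by orthogonality. So at most $G/10$ blocks are unstable, except with probability $2^Ge^{-2k\ell G}\le e^{-d\ell}$.

Next fix $w$ with $\|\beta-w\|\le r$, and put $\delta=\beta-w$. The unclipped residual is Gaussian with variance at most $2r^2$, so $\|\mathbb E[\psi x]-\delta\|\le r/N$. Using the original examples, define
$$e_{U,f}=\frac1n\sum_{i\text{ in phase }f}\big(\psi_iUx_i-\mathbb E[\psi Ux]\big).$$

Concatenate these vectors over all blocks and phases. The result has dimension $GFk\lesssim d$. Its inner product with any unit vector is a centered sub-Gaussian sum with variance proxy $Cr^2\ell/n$, because $|\psi|\le Cr\sqrt\ell$ and the rows within a segment are orthonormal.

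Take a union bound over a $1/2$-net of unit vectors and over the $e^{Cd\ell}$ values of $w$. Except with probability $e^{-d\ell}$, we get $\sum_{U,f}\|e_{U,f}\|^2\lesssim r^2d/n$ for all admissible $w$ at once. Since $G\ge d/k$, for each such $w$ all but $G/10$ blocks satisfy
$$\sum_f\|e_{U,f}\|\lesssim r\sqrt{k/n}.\tag{8}$$

Both events concern only the clean prompt. The rest of the argument is deterministic and covers every attack, including attacks that anticipate later examples.

**Step 5: One phase of a stable block.** Suppose a fraction $\rho'$ of the phase has been replaced, and put $\alpha=\rho'+\sqrt{k/n}$.

Let $E$ be the set of unreplaced examples that are discarded. By (7),
$$2C_3\ell h|E|\le\sum_{i\in E}\|Q_fz_i\|^2\le hC_3\ell(|E|+k),$$
so $|E|\le k$. At most $\alpha n$ original examples are therefore missing from the sums, whether replaced or discarded. By (7), their normalized second-moment matrix has norm $\lesssim\alpha$. By Cauchy–Schwarz, their absence changes $\mu_f$ by $\lesssim r\alpha$.

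Let $M^{\rm bad}\succeq0$ be the contribution to $M_f$ of the kept replacements. Then
$$\|M_f-Q_f-M^{\rm bad}\|\lesssim\alpha,\qquad\operatorname{tr}M^{\rm bad}\le2C_3\ell h\rho'.$$
The eigenvalue of $M^{\rm bad}$ with index $\lfloor h/2\rfloor+1$ is thus at most $4C_3\ell\rho'$. By Weyl's inequality, the corresponding eigenvalue of $M_f$ exceeds one by $\lesssim\alpha$.

Hence every unit vector $z\in V_f\cap V_{f+1}^\perp$ satisfies $z^\top M^{\rm bad}z\lesssim\alpha$. By Cauchy–Schwarz, the replacements contribute $\lesssim r\sqrt{\rho'\alpha}\le r\alpha$ to $|z^\top\mu_f|$. Altogether,
$$\|(Q_f-Q_{f+1})(\mu_f-U\delta)\|\lesssim r\alpha+\|e_{U,f}\|.\tag{9}$$

**Step 6: Decoding.** At most a tenth of the segments in a stage contain more than $10\rho N/T$ replacements. In all the others, every phase has $\rho'\lesssim\rho$. So at least $70\%$ of the blocks lie in such a segment, are stable, and satisfy (8).

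Summing (9) over phases gives $\|\widehat\mu_U-U\delta\|\le E_*$ for these blocks, once the constants in $E_*$ are large enough. Thus $\delta$ is a feasible choice in Step 3.

Any feasible $\widehat\delta$ has $\|U(\widehat\delta-\delta)\|\le2E_*$ for at least $40\%$ of the blocks. One of them also satisfies the lower bound of Step 2 for $z=\widehat\delta-\delta$. By (6),
$$\|\widehat\delta-\delta\|^2\le C\frac dkE_*^2\lesssim r^2\Psi.$$

Since $\Lambda\Psi\le1$, the new estimate is within $r/2$ of $\beta$, which maintains the invariant. The last stage has $r=1$, so the final excess risk is $\lesssim\Psi$.

The events of Step 4 hold in all stages except with probability $2Je^{-d\ell}\le e^{-d}$. On the exceptional event the risk is at most $CB^2$, which contributes at most $1/N\le\Psi$ to the expectation. $\square$

## Appendix B: Related Work

The question and the proposed scaling laws come from Zhang, Zhang and Liu (2026). Our proofs use none of their results. Anwar et al. (2024) attack one-layer linear Transformers, and Li et al. (2025) show that depth helps linear Transformers against context hijacking in classification. Kumano (2026) studies perturbed queries. Le Mercier et al. (2026) demonstrate attacks on the recurrent state of Mamba models. Bubeck and Sellke (2021) prove a different capacity law, on the number of parameters needed for smooth interpolation.

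Without a memory limit, robust Gaussian regression has squared error $\widetilde\Theta(d/N+\rho^2)$ (Diakonikolas, Kong and Stewart, 2019; Gao, 2020). Formula (1) recovers this at $m=d$. Memory lower bounds for clean regression concern the number of samples needed for high accuracy (Sharan et al., 2019; OpenAI, 2026). Ajtai et al. (2022) formalize streaming attackers who see the algorithm's internal state. Acharya et al. (2021) show that communication limits amplify manipulation attacks on discrete distributions when each sample is compressed separately.

Several ingredients are borrowed:

- Lemma 3.1 is Maurey's empirical method (Pisier, 1981).
- Using outliers to cancel a signal along a hidden direction goes back to Diakonikolas, Kane and Stewart (2017).
- Property 3 of Lemma 3.2 is in the spirit of distributed data-processing inequalities (Braverman et al., 2016).
- Combining transport with Gaussian smoothing is classical (Bobkov et al., 2001).
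- Mahloujifar et al. (2019) use concentration of measure to amplify poisoning attacks.
- The dimension-halving routine in Appendix A.5 is adapted from Lai et al. (2016), and the projections are a block version of Kashin's (1977) random construction.

To our knowledge, the disguised windows and the resulting capacity law are new.

## References

- Acharya, J., Sun, Z., Zhang, H. (2021). Robust testing and estimation under manipulation attacks. *ICML*.
- Ajtai, M., et al. (2022). The white-box adversarial data stream model. *PODS*.
- Anwar, U., et al. (2024). Understanding in-context learning of linear models in transformers through an adversarial lens. arXiv:2411.05189.
- Blanc, G., Valiant, G. (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- Bobkov, S., Gentil, I., Ledoux, M. (2001). Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*
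- Braverman, M., Garg, A., Ma, T., Nguyen, H., Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Bubeck, S., Sellke, M. (2021). A universal law of robustness via isoperimetry. *NeurIPS*.
- Davidson, K., Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Diakonikolas, I., Kane, D., Pensia, A., Pittas, T. (2022). Streaming algorithms for high-dimensional robust statistics. *ICML*.
- Diakonikolas, I., Kane, D., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Diakonikolas, I., Kong, W., Stewart, A. (2019). Efficient algorithms and lower bounds for robust linear regression. *SODA*.
- Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli*.
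- Garg, S., Tsipras, D., Liang, P., Valiant, G. (2022). What can transformers learn in-context? A case study of simple function classes. *NeurIPS*.
- Kashin, B. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*
- Katharopoulos, A., Vyas, A., Pappas, N., Fleuret, F. (2020). Transformers are RNNs: Fast autoregressive transformers with linear attention. *ICML*.
- Kumano, S. (2026). Adversarially trained linear transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754.
- Lai, K., Rao, A., Vempala, S. (2016). Agnostic estimation of mean and covariance. *FOCS*.
- Le Mercier, A., Develder, C., Demeester, T. (2026). Hidden state poisoning attacks against Mamba-based language models. arXiv:2601.01972.
- Li, T., Zhang, C., Chen, X., Cao, Y., Zou, D. (2025). On the robustness of transformers against context hijacking for linear classification. arXiv:2502.15609.
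- Mahloujifar, S., Diochnos, D., Mahmoody, M. (2019). The curse of concentration in robust learning. *AAAI*.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
- Otto, F., Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Pensia, A., Gupta, D., Verchand, K., Sharan, V., Vedantam, A. (2026). Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Sharan, V., Sidford, A., Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
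- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*
- Zhang, D., Zhang, N., Liu, Z. (2026). Bigger is safer: Provable robustness in in-context learning scales with capacity. arXiv:2602.17743.
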